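\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\L{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\W{\mathfrak{X}}
\def\diiv{\operatorname{div}}
\def\dist{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{De-noising waves: minimax recovery in rough media\\ and the limits of thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} proposed to de-noise a function $u$ with a prior bound on $\L u$ by thresholding wavelets adapted to the elliptic operator $\L$. We ask whether this principle extends to the wave operator $\L=\partial_t^2-\diiv(a\nabla\cdot)$. We work on the torus of dimension $d\geq2$, with zero initial data, white noise of level $\sigma\leq1$, squared $L^2$ loss, and the prior $\|\L u\|_{L^p}\leq 1$, where $\frac{2d}{d+2}<p\leq2$. For every measurable uniformly elliptic $a(x)$ the minimax risk is $\sigma^{4/(d+2)}$ up to constants, and a convex estimator based on time reversal attains it. Thresholding does not. There is a medium in which, for every $p<2$, coefficientwise shrinkage loses a power of $\sigma$ in all bases and frames with bounded Bessel constants, whatever their redundancy. For $a=I$ we find the exact exponent of the best such estimator. It equals the minimax exponent if and only if $p$ is at least the Strichartz exponent $\frac{2(d+1)}{d+3}$.
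\end{abstract}

\section{Introduction}
\cite{Donoho95,DJ98} established that shrinking empirical wavelet coefficients is near minimax over classical smoothness classes (see \cite{DeVore} for a recent account). When derivatives are bounded in $L^2$, linear filters do equally well. Thresholding is needed when they are bounded only in $L^p$ with $p<2$, so that singularities may concentrate at unknown places. \cite{YO} replaced the bound on the derivatives of $u$ by a bound on $\|\L u\|_{L^2}$, for an elliptic operator $\L$ with rough coefficients, and replaced wavelets by gamblets adapted to $\L$. This suggests a general method for de-noising the solution of a PDE: find the right system of functions for the operator, and threshold.

Waves are the natural test of this method. Gamblets give fast implicit schemes for wave equations with rough coefficients \cite{OZ}. In smooth media, curvelets represent the wave propagator sparsely \cite{Smith,CD}, and curvelet thresholding is used to de-noise seismic data \cite{HH}.

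Let $d\geq2$, $\T=\R/\Z$ and $Q=(0,1)\times\T^d$. Let $a(x)$ be a measurable symmetric matrix field on $\T^d$ with $\Lambda^{-1}I\leq a\leq\Lambda I$, and write
\begin{equation}
A:=-\diiv(a\nabla\cdot)\,,\qquad \L:=\partial_t^2+A\,.
\end{equation}
Let $Sf$ be the solution of $\L u=f$ with $u(0)=\partial_tu(0)=0$. Throughout the paper,
\begin{equation}\label{range}
\frac{2d}{d+2}<p\leq2\,,\qquad \gamma:=\frac1p-\frac12\in\Big[0,\frac1d\Big)\,.
\end{equation}
These are the exponents $p\leq 2$ for which $L^p(\T^d)$ embeds compactly in $H^{-1}(\T^d)$. Write
\begin{equation}
V_M:=\{Sf\mid \|f\|_{L^p(Q)}\leq M\}\,.
\end{equation}

\begin{Problem}\label{pb}
Let $\zeta$ be Gaussian white noise of level $\sigma$ on $Q$. Knowing $a$, $p$, $M$ and $\sigma$, recover $u\in V_M$ from $\eta=u+\zeta$ with the smallest worst case mean squared error in $L^2(Q)$.
\end{Problem}

We prove three results. Theorem \ref{thmminimax} solves Problem \ref{pb} up to a constant in every medium. Theorem \ref{thmrough} gives a rough medium for which no stable system of operator adapted wavelets makes thresholding near minimax, for any $p<2$. Theorem \ref{thmflat} determines the exponent of the best thresholding estimator when $a=I$, and shows that the failure occurs there too, exactly when $p<\frac{2(d+1)}{d+3}$.

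\begin{Example}
Take $d=2$, $a=I$ and $M=1$. The minimax risk is of order $\sigma$ for every $p\in(1,2]$. The best thresholding estimator has risk $\sigma^{e+o(1)}$, where $e=1$ for $p\geq6/5$, $e<1$ for $p<6/5$, and $e\to0$ as $p\to1$.
\end{Example}

Minimax rates for regression under an approximate PDE constraint are studied in \cite{Doumeche}. We know of no earlier work on Problem \ref{pb} with $p<2$. Our estimator applies, level by level, the soft thresholding of \cite{BTR} with respect to a convex set, which is related to the polyhedral estimates of \cite{JN}. Its thresholds grow with the level as in \cite{DelJ}. The rough medium combines the trapping of waves by layered coefficients \cite{CZ} with discrete diffraction in waveguide arrays \cite{CLS}, and its analysis uses the uncertainty principle for incoherent bases \cite{DH}. The upper bound for $a=I$ rests on decoupling \cite{BD}, used as an estimate on wave packet norms as in \cite{Roz}.

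\section{Operator adapted spaces}
We write $[\cdot,\cdot]$ for the $L^2(Q)$ pairing and $\|\cdot\|$ for the $L^2$ norm, on $Q$ or (at a fixed time) on the torus. A \emph{free wave} is a solution of $\L w=0$.

\subsection{The solution operator}
Let $(e_j)_{j\geq0}$ be an orthonormal eigenbasis of $A$, with eigenvalues $0=\omega_0^2\leq\omega_1^2\leq\cdots$. The min-max principle and Nash's bound $Ct^{-d/2}$, $t\leq 1$, on the heat kernel \cite{Davies} give
\begin{equation}\label{weyl}
\omega_j\leq Cj^{1/d}\qquad\text{and}\qquad\sum_{\omega_j\leq\lambda}e_j(x)^2\leq C\lambda^d\quad\text{for }\lambda\geq1\,.
\end{equation}
In this section $C$ depends only on $d$ and $\Lambda$. We have $Sf(t)=\int_0^tA^{-1/2}\sin((t-s)A^{1/2})f(s)\,ds$. Expanding in eigenfunctions gives, for $0\leq t\leq1$,
\begin{align}
\|w(t)\|&\leq C\Big(\|w(0)\|+\|\partial_tw(0)\|_{H^{-1}}+\int_0^t\|\L w(s)\|_{H^{-1}}\,ds\Big)\,,\label{en1}\\
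\|S(\partial_tF)(t)\|&\leq\|F(0)\|+\int_0^t\|F(s)\|\,ds\,,\label{en2}\\
\|w(0)\|&\leq C\|w\|_{L^2(Q)}\qquad\text{if }\L w=0\,.\label{en3}
\end{align}
Here \eqref{en2} is an integration by parts, and \eqref{en3} holds because $|y(0)|^2\leq C\int_0^1|y|^2$ for solutions of $y''+\omega^2y=0$, uniformly in $\omega$. By \eqref{en1}, $S$ is bounded from $L^p(Q)$ to $L^2(Q)$. Its adjoint $S^*$ solves the wave equation backward from zero data at $t=1$.

\subsection{Hierarchy of piecewise free waves}
Let $\ell(j)$ be the least integer $\ell\geq0$ such that $\omega_j\leq2^\ell$. For $k\geq0$ let $\Psi^{(k)}$ be the span of the functions
\[
1_I(t)\,y(t)\,e_j(x)\,,
\]
where $\ell(j)\leq k$, $I\subset(0,1)$ is a dyadic interval of length $2^{\ell(j)-k}$, and $y''+\omega_j^2y=0$. These spaces are nested and their union is dense in $L^2(Q)$. Let $\W^{(0)}:=\Psi^{(0)}$, let $\W^{(k)}$ be the orthogonal complement of $\Psi^{(k-1)}$ in $\Psi^{(k)}$, and let $P_k$ be the orthogonal projection onto $\W^{(k)}$.

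\begin{Theorem}\label{thmhier}
For $k\geq1$,
\begin{enumerate}
\item $\dim\Psi^{(k)}\leq C2^{kd}$.
\item $\|P_kSf\|\leq4\cdot2^{-k}\|f\|$ for $f\in L^2(Q)$.
\item The Gaussian field $S^*P_k\zeta$ has variance at most $C\sigma^22^{k(d-2)}$ at each point of $Q$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By \eqref{weyl} the dimension is at most $C\sum_{\ell\leq k}2^{\ell d}2^{k-\ell}$, and $d\geq2$.

Both $S$ and $P_k$ preserve each space $L^2(0,1)\otimes e_j$. On this space $S$ has the kernel $g_{j,s}(t)=1_{t>s}\sin(\omega_j(t-s))/\omega_j$, which is bounded by $2^{1-\ell}$, where $\ell=\ell(j)$. This proves the second claim when $\ell\geq k$. When $\ell<k$, let $I$ be a dyadic interval of length $2^{\ell-k+1}$. The part of $f$ that precedes $I$ generates a free wave on $I$, and $P_k$ annihilates the restriction of this wave to $I$. The remainder has norm at most $2^{1-\ell}|I|\,\|f\|_{L^2(I)}$ on $I$. Summing the squares over $I$ and $j$ proves the second claim.

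For the same reason, only the restriction of $g_{j,s}$ to the interval containing $s$ contributes to $P_k(g_{j,s}\otimes e_j)$ when $\ell<k$. Hence $\|P_k(g_{j,s}\otimes e_j)\|^2\leq C2^{-\ell-k}$ for all $\ell\leq k$. The variance at $(s,x)$ is therefore
\[
\sigma^2\sum_{\ell(j)\leq k}e_j(x)^2\,\|P_k(g_{j,s}\otimes e_j)\|^2\leq C\sigma^2\sum_{\ell\leq k}2^{\ell d}2^{-\ell-k}\leq C\sigma^22^{k(d-2)}\,.\qedhere
\]
\end{proof}

\section{De-noising by time reversal}
\subsection{Near minimax recovery}
Assume $0<\sigma\leq M$ and let $l$ be the largest integer such that $2^l\leq(M/\sigma)^{2/(d+2)}$. Writing $p'$ for the exponent conjugate to $p$, define for $k>l$
\begin{equation}
q_k:=p'+k-l\,,\qquad t_k:=C_1\sqrt{q_k}\,\sigma2^{k(d-2)/2}\,,
\end{equation}
where $C_1$ is a large constant depending only on $d$ and $\Lambda$, and
\begin{equation}
\mathcal C_k:=\{w\in\W^{(k)}\mid\|S^*w\|_{L^{q_k}(Q)}\leq t_k\}\,.
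\end{equation}
Thus $w\in\mathcal C_k$ if sending $w$ backward through the medium produces a field no larger than noise would. Let $v_k$ be the element of least $L^2$ norm such that $P_k\eta-v_k\in\mathcal C_k$, and set
\begin{equation}\label{estimator}
v^\dagger(\eta):=\sum_{k\leq l}P_k\eta+\sum_{k>l}v_k\,.
\end{equation}
Write
\begin{equation}
\cR^*:=\inf_v\sup_{u\in V_M}\E\|u-v(\eta)\|^2\,,
\end{equation}
where $v$ ranges over all measurable estimators.

\begin{Theorem}\label{thmminimax}
Under \eqref{range} there is a constant $C$, depending only on $d$, $p$ and $\Lambda$, such that for $0<\sigma\leq M$
\begin{equation}
C^{-1}\sigma^{\frac4{d+2}}M^{\frac{2d}{d+2}}\leq\cR^*\leq\sup_{u\in V_M}\E\|u-v^\dagger(\eta)\|^2\leq C\sigma^{\frac4{d+2}}M^{\frac{2d}{d+2}}\,.
\end{equation}
If $p=2$, the upper bound also holds for the truncation $\sum_{k\leq l}P_k\eta$.
\end{Theorem}
\begin{proof}
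This is proved in Section \ref{secminimax}.
\end{proof}

\begin{Remark}
The vector $v_k$ is $P_k\eta$ minus its projection onto $\mathcal C_k$. If $\mathcal C_k$ were a cube in an orthonormal basis, this would be soft thresholding. Each $v_k$ solves a finite dimensional convex program. Unlike \cite{YO}, we make no claim of near-linear complexity.
\end{Remark}

\section{Comparisons}
\subsection{Thresholding in an arbitrary frame}
Let $K\geq1$. We call \emph{thresholding estimator with constant $K$} any finite sum
\begin{equation}\label{thr}
v(\eta)=\sum_iH_i([\phi_i,\eta])\,\chi_i\,,
\end{equation}
where the $H_i$ are measurable, $|H_i(x)|\leq|x|$, and
\begin{equation}\label{bessel}
\sum_i[\phi_i,w]^2\leq K\|w\|^2\quad\text{and}\quad\sum_i[\chi_i,w]^2\leq K\|w\|^2\qquad\text{for all }w\in L^2(Q)\,.
\end{equation}
The number of terms is unrestricted, and $\phi_i$, $\chi_i$ and $H_i$ may depend on $a$, $p$, $M$ and $\sigma$. The definition covers truncation and hard and soft thresholding in orthonormal bases, Riesz bases and frames, including translation invariant frames. It does not cover rules in which one coefficient is shrunk according to the values of others.

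Write $\cR_K$ for the infimum of $\sup_{u\in V_M}\E\|u-v(\eta)\|^2$ over these estimators. By scaling we take $M=1$ from now on. Rates will be written in the form $\sigma^{4b/(1+2b)}$, so that the minimax rate corresponds to $b=1/d$.

\subsection{Rough media}
For $p=2$, Theorem \ref{thmminimax} gives $\cR_1\leq C\cR^*$ in every medium. No smaller $p$ has this property.

\begin{Theorem}\label{thmrough}
For every $d\geq2$ there is a measurable diagonal matrix field $a$, with $\frac1{300}I\leq a\leq4I$, such that for every $p<2$ satisfying \eqref{range} and every fixed $K$,
\begin{equation}
\cR_K\geq\sigma^{\frac{4b}{1+2b}+o(1)}\quad\text{as }\sigma\to0\,,\qquad\text{where }b=\frac{1-\gamma/8}{d}<\frac1d\,.
\end{equation}
In particular $\cR_K/\cR^*$ grows at least like a positive power of $1/\sigma$.
\end{Theorem}
\begin{proof}
This is proved in Section \ref{secrough}. We do not claim that the factor $1/8$ is sharp.
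\end{proof}

\subsection{The homogeneous medium}
\begin{Theorem}\label{thmflat}
Let $a=I$, assume \eqref{range}, and set
\begin{equation}\label{bstar}
b_*:=\min\Big\{\frac1d\,,\ \frac{3-(d+1)\gamma}{2d}\,,\ \frac{3-2(d+1)\gamma}{d-1}\Big\}\,.
\end{equation}
There is $K_0=K_0(d)$ such that for every $K\geq K_0$, every $\varepsilon>0$ and all small enough $\sigma$,
\begin{equation}
c\,\sigma^{\frac{4b_*}{1+2b_*}}\leq\cR_K\leq\sigma^{\frac{4b_*}{1+2b_*}-\varepsilon}\,,
\end{equation}
with $c=c(d,p,K)>0$. The upper bound is attained by soft thresholding in a frame of wave packets that does not depend on $p$. The exponent is the minimax one if and only if $p\geq\frac{2(d+1)}{d+3}$.
\end{Theorem}
\begin{proof}
The lower bound is proved in Section \ref{seclower} and the upper bound in Section \ref{secupper}. The last statement holds because $b_*=1/d$ if and only if $\gamma\leq1/(d+1)$.
\end{proof}

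\section{Proof of near minimax recovery}\label{secminimax}
Recall that $M=1$. In this section constants may also depend on $p$.

\subsection{Upper bound}
Let $u=Sf$ with $\|f\|_{L^p}\leq1$. Fix $k=l+j$ with $j\geq1$, and write $q=q_k$, $z=P_k\zeta$ and $e=v_k-P_ku$. Let $\pi$ be the projection of $P_k\eta$ onto $\mathcal C_k$. Then $v_k=P_k\eta-\pi$ and $e=z-\pi$.

Suppose first that $z\in\mathcal C_k$. The variational inequality of the projection gives $[v_k,e]\leq0$, and $\|S^*e\|_{L^q}\leq2t_k$. For any splitting $f=f_1+f_2$, Theorem \ref{thmhier} yields
\[
\|e\|^2\leq-[u,e]=-[f,S^*e]\leq4\cdot2^{-k}\|f_1\|\,\|e\|+2t_k\|f_2\|_{L^{q'}}\,,
\]
and so
\[
\|e\|^2\leq16\cdot4^{-k}\|f_1\|^2+4t_k\|f_2\|_{L^{q'}}\,.
\]
Take $f_1=f1_{|f|\leq H}$ with $H=2^{j(d+2)/2}$. Since $q'\leq p\leq2$ and $q\geq j$,
\[
\|f_1\|^2\leq H^{2-p}\,,\qquad\|f_2\|_{L^{q'}}\leq H^{1-p+p/q}\leq CH^{1-p}\,.
\]
The definition of $l$ gives $t_k\leq C_1\sqrt q\,4^{-l}2^{j(d-2)/2}$. Therefore
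\begin{equation}\label{level}
\|e\|^2\leq C\sqrt{p'+j}\;4^{-l}\,2^{-\delta j}\,,\qquad\delta:=\frac{p(d+2)}2-d>0\,.
\end{equation}

The map $P_k\eta\mapsto v_k$ is $1$-Lipschitz and $0\in\mathcal C_k$. Hence, when $z\notin\mathcal C_k$, \eqref{level} still holds after adding $2\|z\|^2$ to the right-hand side. By Theorem \ref{thmhier} and the Gaussian moment bound,
\[
\E\|S^*z\|_{L^q}^q\leq\big(C\sqrt q\,\sigma2^{k(d-2)/2}\big)^q\,,
\]
with $C=C(d,\Lambda)$. For $C_1$ large, Markov's inequality gives $\P[z\notin\mathcal C_k]\leq4^{-(d+1)j}$. By Cauchy--Schwarz,
\[
\E\big[\|z\|^21_{z\notin\mathcal C_k}\big]\leq C\sigma^22^{kd}2^{-(d+1)j}=C\sigma^22^{ld}2^{-j}\,.
\]
The levels $k\leq l$ contribute $\sigma^2\dim\Psi^{(l)}$. Since the levels are orthogonal, \eqref{estimator} converges in mean square and
\[
\E\|u-v^\dagger(\eta)\|^2\leq C(\sigma^22^{ld}+4^{-l})\leq C\sigma^{4/(d+2)}\,.
\]
When $p=2$, Theorem \ref{thmhier} gives $\sum_{k>l}\|P_ku\|^2\leq C4^{-l}$, which proves the statement on truncation.

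\subsection{Lower bound}
Let $n=\lfloor\sigma^{-2d/(d+2)}\rfloor$. For $0\leq j<n$ let $u_j$ be the function $t^2\cos(\omega_jt)e_j(x)$ normalized in $L^2(Q)$. The $u_j$ are orthonormal and have zero initial data. The $\L u_j$ are orthogonal, with norms at most $Cn^{1/d}$ by \eqref{weyl}. For a small $c>0$, all the sums $c\sigma\sum_j\pm u_j$ thus belong to $V_1$. Assouad's lemma \cite{Tsybakov} gives $\cR^*\geq c'n\sigma^2$, which completes the proof of Theorem \ref{thmminimax}.

\section{Lower bounds for thresholding}\label{seclower}
\subsection{Linearization}
On a signal whose coefficients are mostly below the noise level, a thresholding estimator acts in the mean as a fixed linear map. The next lemma turns this into a lower bound.

\begin{Lemma}\label{lemlin}
For all $K,C_0\geq1$ there is $\epsilon_0>0$ with the following property. Let $D,\tau>0$, let $f$ be a random source, and let $w$ be a random element of a fixed subspace $F\subset L^2(Q)$ with $\dim F\leq C_0D$. Assume that
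\begin{enumerate}
\item $\E\|w\|^2\geq\tau^2D/C_0$ and $\E\|w\|^4\leq C_0\tau^4D^2$;
\item for every unit vector $\phi$, the variable $X=[\phi,w]$ satisfies
\[
\E X^2\leq\sigma^2\qquad\text{and}\qquad\E\min(X^2,X^4/\sigma^2)\leq\epsilon_0\tau^2\,;
\]
\item $\E\|w-Sf\|^2\leq\epsilon_0\tau^2D$ and $\P[\|f\|_{L^p}>1]\leq\epsilon_0$.
\end{enumerate}
Then $\cR_K\geq\tau^2D/(36C_0)$.
\end{Lemma}
\begin{proof}
Let $v$ be as in \eqref{thr}, with worst case risk $R$ and all $\phi_i\neq0$. Let $Z$ be standard normal, $\sigma_i=\sigma\|\phi_i\|$ and $m_i(x)=\E H_i(x+\sigma_iZ)$. Then $|m_i(x)|\leq|x|+\sigma_i$, and
\[
m_i'(0)=\sigma_i^{-1}\E[H_i(\sigma_iZ)Z]\,,\qquad m_i''(x)=\sigma_i^{-2}\E[H_i(x+\sigma_iZ)(Z^2-1)]\,.
\]
So $|m_i'(0)|\leq1$, and $|m_i''(x)|\leq2/\sigma_i$ for $|x|\leq\sigma_i$. Treating $|x|\leq\sigma_i$ and $|x|>\sigma_i$ separately, we get
\begin{equation}\label{taylor}
|m_i(x)-m_i(0)-m_i'(0)x|\leq4\min(|x|,x^2/\sigma_i)\,.
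\end{equation}
Define
\[
Gy:=\sum_im_i'(0)[\phi_i,y]\chi_i\,,\qquad N(y)^2:=\sum_i\min\big([\phi_i,y]^2,[\phi_i,y]^4/\sigma_i^2\big)\,.
\]
We have $\E\big[[y,\zeta]\,v(\zeta)\big]=\sigma^2Gy$. Since $0\in V_1$, Bessel's inequality in $L^2(\P)$ gives
\begin{equation}\label{hs}
\sigma^2\|G\|_{\rm HS}^2\leq\E\|v(\zeta)\|^2\leq R\,.
\end{equation}
For $u\in V_1$, both $\E v(u+\zeta)-u$ and $\E v(\zeta)$ have norm at most $\sqrt R$. By \eqref{taylor} and \eqref{bessel},
\[
\|u\|\leq2\sqrt R+\|Gu\|+4\sqrt K\,N(u)\,.
\]
The operator $G$ has norm at most $K$, and $N$ is $2\sqrt K$-Lipschitz. Hence
\begin{equation}\label{key}
\|w\|\leq2\sqrt R+\|Gw\|+4\sqrt K\,N(w)+10K\dist(w,V_1)\,.
\end{equation}

We now average over $w$. Assumption 2 and \eqref{hs} give $\E\|Gw\|^2\leq R$. Let $P$ be the orthogonal projection onto $F$. Applying assumption 2 to $P\phi_i/\|P\phi_i\|$ and using $\sigma_i\geq\sigma\|P\phi_i\|$,
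\[
\E N(w)^2\leq\epsilon_0\tau^2\sum_i\|P\phi_i\|^2\leq\epsilon_0\tau^2K\dim F\,.
\]
Finally $\dist(w,V_1)\leq\|w-Sf\|+\|w\|1_{\|f\|_{L^p}>1}$, so that
\[
\E\dist(w,V_1)^2\leq2\big(\epsilon_0+\sqrt{C_0\epsilon_0}\big)\tau^2D\,.
\]
For $\epsilon_0$ small, taking $L^2(\P)$ norms in \eqref{key} yields $3\sqrt R\geq\frac12(\tau^2D/C_0)^{1/2}$.
\end{proof}

\subsection{Point sources in the homogeneous medium}
Let $a=I$. Frequencies $\xi$ range over $2\pi\Z^d$, and $|\nabla|$ is the multiplier $|\xi|$. Let $q=\frac{2(d+1)}{d-1}$. The Strichartz estimate \cite{Strichartz}, which transfers to the torus by finite speed of propagation, states that
\begin{equation}\label{strichartz}
\|e^{\pm it|\nabla|}g\|_{L^q(Q)}\leq C\lambda^{1/2}\|g\|\qquad\text{if $\hat g$ is supported in }\lambda/2\leq|\xi|\leq2\lambda\,.
\end{equation}

Fix a nonzero smooth $\psi\geq0$ supported in $[1/2,2]$, and small numbers $\epsilon,\delta>0$. Constants below do not depend on $\epsilon$ or $\delta$. Let $\lambda\geq1/\epsilon$ be large and $\tau_1=\delta\sigma\lambda^{-(d+1)/4}$. For $(t_1,x_1)$ uniform on $[\epsilon,2\epsilon]\times\T^d$, put
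\begin{align*}
f_1&=\tau_1\lambda^2\,1_{|t-t_1|\leq1/\lambda}\sum_\xi\psi(|\xi|/\lambda)\,e^{i\xi\cdot(x-x_1)}\,,\\
w_1&=\tau_1\sum_\xi\psi(|\xi|/\lambda)\,\frac{2\sin(|\xi|/\lambda)}{(|\xi|/\lambda)^2}\,\sin(|\xi|(t-t_1))\,e^{i\xi\cdot(x-x_1)}\,.
\end{align*}
Then $Sf_1=w_1$ for $t\geq3\epsilon$. At every time both functions have squared norm at most $C\tau_1^2\lambda^d$. So
\begin{equation}\label{point}
\|w_1\|^2\asymp\tau_1^2\lambda^d\,,\qquad\|w_1-Sf_1\|^2\leq C\epsilon\tau_1^2\lambda^d\,,\qquad\|f_1\|_{L^p}\leq C\delta\sigma\lambda^{\frac{d+5}4-(d+1)\gamma}\,,
\end{equation}
where the last bound follows from Poisson summation. For a unit vector $\phi$, the function $(t_1,x_1)\mapsto[\phi,w_1]$ has the form $\sum_\pm e^{\pm it_1|\nabla|}g_\pm(x_1)$ with $\|g_\pm\|\leq C\tau_1$. Since $(q-2)\frac{d+1}4=\frac q2$, \eqref{strichartz} gives
\[
\E[\phi,w_1]^2\leq C\tau_1^2\,,\qquad\E|[\phi,w_1]|^q\leq C\epsilon^{-1}\tau_1^2(\delta\sigma)^{q-2}\,.
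\]

Let $(w,f)$ be the sum of $J$ independent copies of $(w_1,f_1)$ with independent random signs, where
\begin{equation}\label{constraint}
1\leq J\leq\lambda^{\frac{d+1}2}\qquad\text{and}\qquad\sigma J^{1/p}\lambda^{\frac{d+5}4-(d+1)\gamma}\leq1\,.
\end{equation}
We apply Lemma \ref{lemlin} with $D=\lambda^d$ and $\tau^2=J\tau_1^2\leq\delta^2\sigma^2$, taking for $F$ the free waves with frequencies $|\xi|\leq2\lambda$. Assumption 1 follows from \eqref{point} and Khintchine's inequality, with $C_0$ independent of $\epsilon$ and $\delta$.

For assumption 2 we have $\E X^2\leq C\tau^2$. Rosenthal's inequality, $\E|\sum Y_j|^q\leq C(\sum\E Y_j^2)^{q/2}+C\sum\E|Y_j|^q$ for independent centered $Y_j$, gives $\E|X|^q\leq C\epsilon^{-1}\tau^2(\delta\sigma)^{q-2}$. Splitting at $|X|=\epsilon\sigma$,
\[
\E\min(X^2,X^4/\sigma^2)\leq\epsilon^2\E X^2+(\epsilon\sigma)^{2-q}\E|X|^q\leq C\tau^2(\epsilon^2+\epsilon^{1-q}\delta^{q-2})\,.
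\]
For assumption 3, \eqref{point} gives $\E\|w-Sf\|^2\leq C\epsilon\tau^2D$. Since $p\leq2$, it also gives $\E\|f\|_{L^p}^p\leq J\|f_1\|_{L^p}^p\leq(C\delta)^p$.

Choosing $\epsilon$ and then $\delta$ small, we obtain $\cR_K\geq c\sigma^2m$ with $m=J\lambda^{(d-1)/2}$. For $J=\lfloor\lambda^{(d+1)/2}\rfloor$ the second condition in \eqref{constraint} reads $\sigma m^{1/2+b}\leq1$ up to a constant, where $b$ is the second entry of \eqref{bstar}. For $J=1$ it reads the same with the third entry. Taking $\lambda$ as large as allowed gives $\cR_K\geq c\sigma^{4b/(1+2b)}$ in both cases. The first entry is covered by $\cR_K\geq\cR^*$. This proves the lower bound in Theorem \ref{thmflat}.

\section{Construction of the rough medium}\label{secrough}
The medium guides waves along $x_1$ through an array of thin channels, which are alternately isolated and coupled. While they are isolated, a source supported in a few channels can launch a wave. While they are coupled, the wave spreads over many channels. One space of free waves thus has many mutually incoherent bases, each generated by concentrated sources, and no stable frame can be adapted to all of them.

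Let $N$ be a large even integer and set
\begin{equation}
\lambda:=2^{8N}\,,\qquad n:=\lfloor\lambda/N^7\rfloor\,,\qquad\nu:=\pi(5N+\tfrac12)\,n\asymp\lambda/N^6\,.
\end{equation}
Constants in this section do not depend on $N$. Let $(\mathbf e_l)_{l\in\Z/n\Z}$ be the canonical basis of $\C^n$, and define $T\mathbf e_l:=\mathbf e_{l-1}+\mathbf e_{l+1}$.

\subsection{An array of channels}
\begin{Lemma}\label{lemarray}
There are a measurable function $\alpha_s(x)\in[\frac1{300},4]$ on $[0,1]\times\T$, linear maps $G,W_s:\C^n\to H^1(\T)$ and a Lipschitz function $\mu(s)\geq0$ with the following properties. Norms of maps are taken from $\C^n$ to $L^2(\T)$, and $B_s:=-\partial_x\alpha_s\partial_x$.
\begin{enumerate}
\item $\|Gc\|\asymp|c|$, and $G\mathbf e_l$ is supported in $[\frac{l-1}n,\frac{l+1}n]$.
\item $W_s$ is Lipschitz in $s$, and $\|W_s-G\|+\|\partial_sW_s\|\leq CN^2\lambda^{-1/4}$.
\item $\|(B_s-\nu^2)W_s+\nu^2\mu(s)W_sT\|\leq C\lambda^{7/8}$.
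\item $\mu(0)=0$, $\mu(1)\asymp\lambda^{-5/8}$, and $\mu+N^{-1}|\mu'|\leq C\lambda^{-5/8}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We work on a circle of length $\nu$, made of $n$ identical cells of length $\pi(5N+\frac12)$, and rescale at the end. A \emph{layer} of impedance $Z$ is an interval of length $\pi Z/2$ on which $\alpha=Z^2$. Across a layer, a solution of $(\alpha y')'+y=0$ changes by
\begin{equation}\label{transfer}
(y,\alpha y')\mapsto(\alpha y'/Z,\,-Zy)\,.
\end{equation}
A cell consists of $5N$ pairs of layers followed by one layer of impedance $1$. The $i$-th pair has impedances $\frac{2r_i}{1+r_i}$ and $\frac2{1+r_i}$, so its length is $\pi$. We take $r_i=2^{-5+4s}$ for $2N<i\leq3N$, and $r_i=\frac12$ otherwise. Write
\[
\Pi_i:=r_1\cdots r_i\,,\qquad\epsilon=\epsilon(s):=\Pi_{5N}=2^{-9N+4sN}\,.
\]

By \eqref{transfer}, the $i$-th pair multiplies $y$ by $-r_i$ and $\alpha y'$ by $-1/r_i$. So there are two solutions $g$ and $h$ on the cell for which $(y,\alpha y')$ goes from the left end to the right end as follows:
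\[
g:\ (1,0)\to(0,-\epsilon)\,,\qquad h:\ (0,\epsilon)\to(1,0)\,.
\]
Count the last layer with the last pair. On the $i$-th pair, $g/\Pi_i$ and $h\Pi_i/\epsilon$ are bounded Lipschitz functions of $r_i$ and of the position, with absolute constants. Hence
\begin{equation}\label{envelope}
|g|+N^{-1}|\partial_sg|\leq C\Pi_i\,,\qquad|h|+N^{-1}|\partial_sh|\leq C\epsilon/\Pi_i\,.
\end{equation}
Also $g$ is independent of $s$ on the first $2N$ pairs, and $h$ on the last $2N$ pairs. So $|\partial_sg|+|\partial_sh|\leq CN2^{-2N}$ everywhere.

Let $x_l$ be the endpoints of the cells. Define $G_s\mathbf e_l$ to be $h$ on $[x_{l-1},x_l]$, $g$ on $[x_l,x_{l+1}]$, and zero elsewhere. Writing $\mathcal Dc:=\sum_lc_l\delta_{x_l}$, the jumps of the flux give
\begin{equation}\label{hat}
(B_s-1)G_s=-\epsilon\,\mathcal DT\,.
\end{equation}
By \eqref{envelope}, the Gram matrix is $\mathsf M:=G_s^*G_s=m(s)I+O(N\epsilon)T$, with $m\asymp1$ and $|m'|+\|\partial_s\mathsf M\|\leq C$.

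The Dirichlet Green function of $B_s-1$ on a cell is $h(x)g(x')/\epsilon$ for $x\leq x'$. By \eqref{envelope} it is bounded by $C$, and its derivative in $s$ by $CN$. Let $Y_sc$ be obtained by applying it to $G_sc$ on each cell. Then $\|Y_s\|\leq CN$, $\|\partial_sY_s\|\leq CN^2$, and $(B_s-1)Y_sc-G_sc$ is a combination of the $\delta_{x_l}$. Since $Y_sc$ vanishes at every $x_l$, testing against $G_s\mathbf e_l$ and using \eqref{hat} identifies this combination:
\[
(B_s-1)Y_s=G_s-\mathcal D\mathsf M\,.
\]
Set $\mathsf H:=-\epsilon\mathsf M^{-1}T$ and $W_s:=G_s+Y_s\mathsf H$. The Dirac masses cancel, and $(B_s-1)W_s=G_s\mathsf H$.

Let $\mu(s):=(\epsilon(s)-\epsilon(0))/m(s)$. Since $N\epsilon^2\leq2^{-9N}=\epsilon(0)$, we have $G_s\mathsf H=-\mu W_sT+O(2^{-9N})$. Take $G:=G_0$ and rescale the circle to $\T$, preserving $L^2$ norms. This multiplies $B_s$ by $\nu^2\leq\lambda^2$, and the four properties follow.
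\end{proof}

\subsection{The medium and its free waves}
Write $x=(z,x_2,x'')$, with $x''$ absent if $d=2$. Fix a smooth $1$-periodic function $s_0$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac23,\frac56]$. The slabs $\frac1N\leq z<\frac1N+\frac1{N^2}$ are disjoint. On the slab of each large even $N$ put
\begin{equation}
a:=\operatorname{diag}\big(1,\alpha_{s(z)}(x_2),1,\ldots,1\big)\,,\qquad s(z):=s_0\big(N^3(z-\tfrac1N)\big)\,,
\end{equation}
and put $a=I$ elsewhere. This is the medium of Theorem \ref{thmrough}.

Fix $N$. Let $\beta(z):=N^{3/2}\beta_0(N^3(z-\frac1N))$, where $\beta_0\in C_c^\infty(0,\frac14)$ is fixed and has unit $L^2$ norm. Let $\Xi$ be the set of pairs $\xi=(\kappa,\xi'')$ with
\[
\kappa\in2\pi N^3\Z\cap[\lambda,2\lambda]\,,\qquad\xi''\in2\pi\Z^{d-2}\,,\quad|\xi''|\leq\nu\,.
\]
For $\xi\in\Xi$ and $c\in\C^n$, let $w_{\xi,c}$ be the complex free wave with data
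\[
w_{\xi,c}(0)=\beta(z)\,e^{i(\kappa z+\xi''\cdot x'')}\,(W_0c)(x_2)\,,\qquad\partial_tw_{\xi,c}(0)=-\partial_zw_{\xi,c}(0)\,.
\]
The functions $N^{3/2}e^{i\kappa z}$ are orthonormal on any interval of length $N^{-3}$. So \eqref{en1} and \eqref{en3} give
\begin{equation}\label{frame}
\|w_{\xi,c}\|\geq C^{-1}|c|\,,\qquad\sup_t\Big\|\sum_\xi w_{\xi,c_\xi}(t)\Big\|^2\leq C\sum_\xi|c_\xi|^2\,.
\end{equation}
Define
\[
\varphi(z):=\frac{\nu^2}{2\kappa}\int_{1/N}^z\mu(s(z'))\,dz'\,,\qquad U(z):=e^{i\varphi(z)T}\,,\qquad b_{\xi,j,l}:=U\big(\tfrac1N+\tfrac j{N^3}\big)^{-1}\mathbf e_l\,,
\]
for $0\leq j<N$. For each $\xi$ and $j$, the $b_{\xi,j,l}$ form an orthonormal basis of $\C^n$. Write $w_{\xi,j,l}$ for $w_{\xi,c}$ with $c=b_{\xi,j,l}$.

\begin{Lemma}\label{lemwaves}
\begin{enumerate}
\item If $j\neq j'$, then $|\langle b_{\xi,j,l},b_{\xi,j',l'}\rangle|\leq CN^5\lambda^{-1/8}$.
\item There is a source $f_{\xi,j,l}$, supported in $\{|x_2-l/n|\leq1/n\}$, such that
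\[
\|f_{\xi,j,l}\|\leq CN^{3/2}\lambda\qquad\text{and}\qquad\|w_{\xi,j,l}-Sf_{\xi,j,l}\|\leq C/N\,.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
The inner product is an entry of $e^{i\vartheta T}$, where $|\vartheta|\asymp|j-j'|N^{-15}\lambda^{3/8}$. Such an entry is the sum of $i^mJ_m(2\vartheta)$ over the $m$ in one residue class modulo $n$, where $J_m$ is the Bessel function. Van der Corput's lemma gives $|J_m(2\vartheta)|\leq C|\vartheta|^{-1/3}$ uniformly in $m$. The terms with $|m|\geq n/2$ are negligible, because $|J_m(2\vartheta)|\leq|\vartheta|^{|m|}/|m|!$. This proves the first claim.

For the second, let $c=b_{\xi,j,l}$ and $w=w_{\xi,c}$. Put
\[
\omega:=(\kappa^2+\nu^2+|\xi''|^2)^{1/2}\,,\qquad\Phi:=e^{i(\kappa z+\xi''\cdot x''-\omega t)}\,,\qquad X(z):=W_{s(z)}U(z)c\,,
\]
and note that $0\leq\omega-\kappa\leq C\lambda N^{-12}$. We compare $w$ with
\[
y:=\beta(z-t)\,\Phi\,X(z)\,,
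\]
for $0\leq t\leq t_*:=(N-\frac34)N^{-3}$. During this time $y$ is supported in the slab. Split $X'=X_1+X_2$, where
\[
X_1:=i\varphi'\,W_{s(z)}TUc\,,\qquad X_2:=(\partial_zW_{s(z)})Uc\,.
\]
In the sense of distributions,
\begin{align*}
\L y=\Phi\Big[&2i(\omega-\kappa)\beta'X+\beta\big((B_{s(z)}-\nu^2)X-2i\kappa X_1\big)\\
&-2\beta'X_1-\beta X_1'-(\beta'+i\kappa\beta)X_2\Big]-\partial_z(\beta\Phi X_2)\,.
\end{align*}
We have $-2i\kappa X_1=\nu^2\mu W_sTUc$. So Lemma \ref{lemarray} gives the following bounds in $L^2(dx_2)$, uniformly in $z$:
\begin{gather*}
\|(B_s-\nu^2)X-2i\kappa X_1\|\leq C\lambda^{7/8}\,,\qquad\|X_2\|\leq CN^5\lambda^{-1/4}\,,\\
\|X_1\|\leq C\lambda^{3/8}\,,\qquad\|X_1'\|\leq C\lambda^{3/4}\,.
\end{gather*}
Each derivative of $\beta$ costs a factor $N^3$. Hence $\L y=e^{-i\omega t}F_1+\partial_zF_2$, where at each time
\[
\|F_1\|+\|\partial_tF_1\|\leq C\lambda N^{-6}\,,\qquad\|F_2\|\leq CN^{-6}\,.
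\]
At $t=0$ we have $y=w$ and $\partial_t(y-w)=i(\kappa-\omega)w(0)$. An integration by parts in $z$ gives $\|w(0)\|_{H^{-1}}\leq CN^3/\lambda$. Writing
\[
e^{-i\omega t}F_1=\frac i\omega\big(\partial_t(e^{-i\omega t}F_1)-e^{-i\omega t}\partial_tF_1\big)
\]
and applying \eqref{en1} and \eqref{en2}, we conclude that
\begin{equation}\label{wkb}
\|w(t)-y(t)\|\leq CN^{-6}\qquad\text{for }0\leq t\leq t_*\,.
\end{equation}

For $t\in I_j:=N^{-3}[j,j+\frac14]$, we have $s(z)=0$ and $U(z)c=\mathbf e_l$ on the support of $y$. So on $I_j$, \eqref{wkb} also holds with $y$ replaced by $\tilde y:=\beta(z-t)\Phi\,G\mathbf e_l$. Let $\varrho(t)$ be a fixed smooth step, rescaled to rise from $0$ to $1$ within $I_j$, and set
\[
f_{\xi,j,l}:=2\partial_t(\varrho'\tilde y)-\varrho''\tilde y\,.
\]
This source has the required support and norm. Since $\varrho w=S\big(2\partial_t(\varrho'w)-\varrho''w\big)$, \eqref{en1} and \eqref{en2} give
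\[
\|\varrho w-Sf_{\xi,j,l}\|\leq CN^{-6}\int(|\varrho'|+|\varrho''|)\,dt\leq CN^{-3}\,.
\]
Finally $\|(1-\varrho)w\|\leq C/N$, because $\varrho=1$ for $t\geq N^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmrough}}
Set
\[
\rho:=N^7\lambda^{-1/8}\,,\qquad D:=n|\Xi|=\lambda^{d-o(1)}\,,\qquad\sigma_N:=\big(N^{3/2}\lambda\rho^\gamma\sqrt D\big)^{-1}\,.
\]
Let $\sigma\leq\sigma_N$ and $\tau:=\sigma/\sqrt N$. Choose independently an index $j$ uniform in $\{0,\ldots,N-1\}$, a set $E\subset\Z/n\Z$ containing each $l$ independently with probability $\rho$, and phases $\varepsilon_{\xi,l}$ uniform in $\{\pm1,\pm i\}$. Define
\[
(w,f):=\frac\tau{\sqrt\rho}\operatorname{Re}\sum_{\xi\in\Xi}\sum_{l\in E}\varepsilon_{\xi,l}\,(w_{\xi,j,l},f_{\xi,j,l})\,.
\]
Whatever $j$ is, $w$ lies in the span $F$ of the real and imaginary parts of the $w_{\xi,c}$, and $\dim F\leq2D$. We check the assumptions of Lemma \ref{lemlin} for $N$ large.

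\emph{Assumption 1.} By \eqref{frame}, $\E\|w\|^2\geq\tau^2D/C$ and $\|w\|^2\leq C\tau^2|\Xi||E|/\rho$. Since $\rho n\geq1$, the second bound gives $\E\|w\|^4\leq C\tau^4D^2$.

\emph{Assumption 2.} Let $\phi$ be a unit vector and define $g_\xi\in\C^n$ by $\int_Q\phi\,w_{\xi,c}=\langle c,g_\xi\rangle$. By \eqref{frame}, $\sum_\xi|g_\xi|^2\leq C$. With $x_{\xi,j,l}:=\langle b_{\xi,j,l},g_\xi\rangle$,
\[
X=[\phi,w]=\frac\tau{\sqrt\rho}\operatorname{Re}\sum_\xi\sum_{l\in E}\varepsilon_{\xi,l}\,x_{\xi,j,l}\,,
\]
so $\E X^2\leq C\tau^2\leq\sigma^2$. Call $x_{\xi,j,l}$ \emph{large} if $|x_{\xi,j,l}|^2>\rho|g_\xi|^2$, and \emph{small} otherwise. Split $X=X_{\rm L}+X_{\rm S}$ accordingly.

For each $\xi$ there are at most $N/\rho$ pairs $(j,l)$ with a large coefficient. By Lemma \ref{lemwaves}, the Gram matrix of the corresponding vectors $b_{\xi,j,l}$ has norm at most $1+CN^6\lambda^{-1/8}/\rho\leq2$. So the squares of the large coefficients, summed over all $N$ bases, add up to at most $2|g_\xi|^2$. Averaging over $j$ gives
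\[
\E X_{\rm L}^2\leq C\tau^2/N\,.
\]
For fixed $j$, let $v_l$ be the sum over $\xi$ of the small $|x_{\xi,j,l}|^2$. Then $v_l\leq C\rho$ and $\sum_lv_l\leq C$. Conditionally on $j$,
\[
\E X_{\rm S}^4\leq\frac{3\tau^4}{\rho^2}\,\E\Big(\sum_{l\in E}v_l\Big)^2\leq\frac{3\tau^4}{\rho^2}\Big(\rho^2\Big(\sum_lv_l\Big)^2+\rho\sum_lv_l^2\Big)\leq C\tau^4\,.
\]
Since $x\mapsto\min(|x|,x^2/\sigma)$ is $2$-Lipschitz,
\[
\E\min(X^2,X^4/\sigma^2)\leq8\,\E X_{\rm L}^2+2\,\E X_{\rm S}^4/\sigma^2\leq C\tau^2/N\,.
\]

\emph{Assumption 3.} The phases are independent and centered, so Lemma \ref{lemwaves} gives
\[
\E\|w-Sf\|^2\leq CN^{-2}\tau^2D\,,\qquad\E\|f\|^2\leq CN^3\lambda^2\tau^2D\,.
\]
The support of $f$ has measure at most $2|E|/n$, so $\|f\|_{L^p}\leq(2|E|/n)^\gamma\|f\|$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\|f\|_{L^p}\leq C\rho^\gamma N^{3/2}\lambda\tau\sqrt D\leq CN^{-1/2}\,.
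\]

Lemma \ref{lemlin} therefore gives $\cR_K\geq\sigma^2D/(CN)$ whenever $\sigma\leq\sigma_N$ and $N$ is large in terms of $K$. With $b=(1-\gamma/8)/d$ we have $\sigma_N=\lambda^{-d(1/2+b)+o(1)}$. Given a small $\sigma$, take the largest even $N$ such that $\sigma\leq\sigma_N$. Then $\sigma>\sigma_{N+2}$, so $\sigma=\lambda^{-d(1/2+b)+o(1)}$ and
\[
\cR_K\geq\sigma^2\lambda^{d-o(1)}=\sigma^{\frac{4b}{1+2b}+o(1)}\,.
\]
This proves Theorem \ref{thmrough}.

\section{Thresholding wave packets}\label{secupper}
It remains to prove the upper bound in Theorem \ref{thmflat}. The class $V_1$ grows as $p$ decreases, and $b_*=1/d$ for all $\gamma\leq\frac1{d+1}$. So we may assume $\gamma\geq\frac1{d+1}$.

\subsection{A wave packet estimate}
We use the second dyadic decomposition \cite{SSS}. For $\lambda\in\{2,4,8,\ldots\}$ let $\theta$ range over a maximal $\lambda^{-1/2}$-separated subset of the unit sphere, which has $O(\lambda^{(d-1)/2})$ points. There are smooth real symbols $\psi_{\lambda,\theta}$, supported in
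\[
\lambda/2\leq|\xi|\leq2\lambda\,,\qquad\big|\xi/|\xi|-\theta\big|\leq C\lambda^{-1/2}\,,
\]
such that $\sum_{\lambda,\theta}\psi_{\lambda,\theta}^2=1$ on $2\pi\Z^d\setminus\{0\}$ and the kernel of $e^{it|\nabla|}\psi_{\lambda,\theta}$ has $L^1$ norm at most $C(1+|t|)^C$. We identify symbols with Fourier multipliers.

Let $q=\frac{2(d+1)}{d-1}$ as before. The decoupling theorem for the cone \cite[Thm.~1.2]{BD} states that if $F_\theta\in L^q(\R^{1+d})$ has its spectrum within distance $1$ of $\{(|\xi|,\xi)\mid\xi\in\operatorname{supp}\psi_{\lambda,\theta}\}$, then for every $\varepsilon>0$
\begin{equation}\label{decoupling}
\Big\|\sum_\theta F_\theta\Big\|_{L^q}\leq C_\varepsilon\lambda^\varepsilon\Big(\sum_\theta\|F_\theta\|_{L^q}^2\Big)^{1/2}\,.
\end{equation}
For either sign, define
\[
(T_\lambda g)_\theta:=\int_0^1\psi_{\lambda,\theta}\,e^{\mp is|\nabla|}g(s)\,ds\,,\qquad\|T_\lambda g\|_r^r:=\sum_\theta\|(T_\lambda g)_\theta\|_{L^r(\T^d)}^r\,.
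\]

\begin{Lemma}\label{lempacket}
Let $0\leq b<b_*$ and $\frac1r=\frac12+b$. There is $\delta>0$ such that
\[
\lambda^{(d+1)b/2}\,\|T_\lambda g\|_r\leq C\lambda^{1-\delta}\|g\|_{L^p(Q)}\,.
\]
\end{Lemma}
\begin{proof}
We first show that, on the whole quadrilateral $\frac1{d+1}\leq\gamma\leq\frac12$, $0\leq b\leq\gamma$,
\begin{equation}\label{quad}
\|T_\lambda g\|_r\leq C_\varepsilon\lambda^{(d+1)\gamma-\frac12-b+\varepsilon}\|g\|_{L^p}\,.
\end{equation}
By the Riesz--Thorin theorem it suffices to check the four corners. We do so for the adjoint $(h_\theta)\mapsto\sum_\theta e^{\pm it|\nabla|}\psi_{\lambda,\theta}h_\theta$.

At $(\gamma,b)=(\frac1{d+1},0)$ the bound $\lambda^{1/2}$ is \eqref{strichartz}. At $(\frac12,0)$ the bound $\lambda^{d/2}$ is Bernstein's inequality. At $(\frac12,\frac12)$ the bound $\lambda^{(d-1)/2}$ follows from the kernel bound and the number of directions. At $(\frac1{d+1},\frac1{d+1})$, multiply the periodic functions $e^{\pm it|\nabla|}\psi_{\lambda,\theta}h_\theta$ by a Schwartz function whose spectrum lies in the unit ball and whose modulus is at least $1$ on $[0,1]^{1+d}$. Then \eqref{decoupling}, the kernel bound and H\"older's inequality in $\theta$ give the required bound $\lambda^{\frac{d-1}{2(d+1)}+\varepsilon}$.

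If $b\leq\gamma$, \eqref{quad} bounds the left-hand side of the lemma with the exponent $(d+1)\gamma-\frac12+\frac{d-1}2b+\varepsilon$. If $b>\gamma$, we use \eqref{quad} at $b=\gamma$ and then H\"older's inequality, which costs $\lambda^{(d-1)(b-\gamma)/2}$. The exponent is then $\frac{d+1}2\gamma-\frac12+db+\varepsilon$. By \eqref{bstar}, both exponents are less than $1$ for small $\varepsilon$.
\end{proof}

\subsection{The frame}
Fix $\lambda$. Let $h=1/\lambda$ and $\mathcal I:=\bigcup_{0\leq j<\lambda/2}(2jh,(2j+1)h)$. For $w$ with spatial spectrum in $\lambda/2\leq|\xi|\leq2\lambda$ and $t\in\mathcal I$, define
\[
w_\pm(t):=\pm\frac{e^{\mp it|\nabla|}}{2i\sin(h|\nabla|)}\big(w(t+h)-e^{\mp ih|\nabla|}w(t)\big)\,.
\]
These maps are bounded in $L^2$ uniformly in $\lambda$, and
\[
w(s)=\sum_\pm e^{\pm is|\nabla|}w_\pm(t)\qquad\text{for }s\in\{t,t+h\}\,.
\]
The functions $\beta_n(t):=\sqrt2\exp(4\pi in|\mathcal I\cap(0,t)|)$, $n\in\Z$, form an orthonormal basis of $L^2(\mathcal I)$. Let $y$ range over the grid $(h\Z/\Z)^d$. For an index $\iota=(\lambda,\pm,n,\theta,y)$ set
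\begin{align*}
c_\iota(w)&:=\lambda^{-d/2}\int_{\mathcal I}\overline{\beta_n(t)}\,(\psi_{\lambda,\theta}w)_\pm(t,y)\,dt\,,\\
\chi_\iota(s,x)&:=\lambda^{-d/2}\beta_n(t)\sum_\xi\psi_{\lambda,\theta}(\xi)\,e^{\pm is|\xi|+i\xi\cdot(x-y)}\qquad\text{for }s\in\{t,t+h\},\ t\in\mathcal I\,.
\end{align*}
For the spatial mean of $w$ we add the Fourier basis in time, which we count as the scale $\lambda=1$.

The frequencies $|\xi|\leq2\lambda$ are distinct modulo $2\pi\lambda\Z^d$. So Parseval's identity in $y$ and $n$ shows that $w=\sum_\iota c_\iota(w)\chi_\iota$, and that both systems have Bessel constants depending only on $d$. Taking real and imaginary parts gives real systems satisfying \eqref{bessel} with a constant $K_0(d)$. The support of $\psi_{\lambda,\theta}$ contains $O(\lambda^{(d+1)/2})$ frequencies, so the standard deviation of $c_\iota(\zeta)$ is at most
\[
\sigma_\lambda:=C\sigma\lambda^{-(d-1)/4}\,.
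\]

\subsection{The risk}
Let $u=Sf$ with $\|f\|_{L^p}\leq1$. We treat the sign $+$, the other being symmetric. On the frequencies of scale $\lambda$, Duhamel's formula gives
\[
u_+(t)=\int_0^1k_{t-s}(|\nabla|)\,e^{-is|\nabla|}f(s)\,ds\,,
\]
where $k_\tau(\omega)=0$ for $\tau\leq-h$, $k_\tau(\omega)=1/(2i\omega)$ for $\tau\geq0$, and
\[
k_\tau(\omega)=\frac{e^{-i\omega\tau}\sin(\omega(\tau+h))}{2i\omega\sin(\omega h)}\qquad\text{for }-h\leq\tau\leq0\,.
\]
As a function of $\omega/\lambda\in[\frac14,3]$, the symbol $\partial_\tau k_\tau$ has derivatives of all orders bounded uniformly in $\tau$ and $\lambda$. After a smooth cutoff equal to $1$ on $[\frac12,2]$, it is therefore a uniformly bounded multiplier on $L^p(\T^d)$. Moreover
\[
\int_{\mathcal I}\overline{\beta_n(t)}\,k_{t-s}\,dt=\int_{-h}^0\partial_\tau k_\tau\Big(\int_{\mathcal I\cap\{t>s+\tau\}}\overline{\beta_n(t)}\,dt\Big)d\tau\,,
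\]
and the inner integral is at most $C/(1+|n|)$ in modulus. Hence
\[
c_\iota(u)=\lambda^{-d/2}(T_\lambda g_{\lambda,n})_\theta(y)\qquad\text{with}\quad\|g_{\lambda,n}\|_{L^p(Q)}\leq\frac C{\lambda(1+|n|)}\,.
\]

Let $b$, $r$ and $\delta$ be as in Lemma \ref{lempacket}, so that $2-r=2br$. Trigonometric polynomials $P$ of degree at most $\lambda$ satisfy $\lambda^{-d}\sum_y|P(y)|^r\leq C\|P\|_{L^r}^r$. Consequently
\begin{equation}\label{sparse}
\sum_{\theta,y}\sigma_\lambda^{2-r}|c_\iota(u)|^r\leq C\sigma^{2-r}\big(\lambda^{(d+1)b/2}\|T_\lambda g_{\lambda,n}\|_r\big)^r\leq\frac{C\sigma^{2-r}}{\lambda^{\delta r}(1+|n|)^r}\,.
\end{equation}
The same bound holds for $\lambda=1$, since the spatial mean of $u$ is Lipschitz in time. Because $b<1/d\leq1/2$, we have $r>1$, so \eqref{sparse} can be summed over $n$ and $\lambda$:
\begin{equation}\label{oracle}
\sum_\iota\min(|c_\iota(u)|^2,\sigma_\lambda^2)\leq C\sigma^{2-r}=C\sigma^{\frac{4b}{1+2b}}\,.
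\end{equation}

By \eqref{sparse} with $b=0$, the coefficients with $\max(\lambda,|n|)>\sigma^{-C'}$ have total energy at most $C\sigma^2$ if $C'$ is large. We discard them. The number $\mathcal N$ of remaining real coefficients is polynomial in $1/\sigma$. Let $v$ soft threshold each of them at $t=\sigma_\lambda\sqrt{2\log\mathcal N}$. A coefficient $c$ with noise $Z$ is then estimated with error at most $\min(|c|,2t)+(|Z|-t)_+$, and $\E(|Z|-t)_+^2\leq\sigma_\lambda^2/\mathcal N$. By \eqref{bessel} and \eqref{oracle},
\[
\sup_{u\in V_1}\E\|u-v(\eta)\|^2\leq C\log(1/\sigma)\,\sigma^{\frac{4b}{1+2b}}\,.
\]
Since $b<b_*$ is arbitrary, Theorem \ref{thmflat} is proved.

\end{document}
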